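# Sharp Threshold and Chebyshev Scaling in Length Generalization of Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long training sequences must be for a linear recurrent network to generalize in length. Student and teacher may have arbitrary input-dependent, noncommuting transition matrices, and no condition number is assumed to be bounded. For total state dimension $n$ and forgetting rate $\rho$, the mean-square problem has a sharp threshold at training length $L_\star=n(1+\rho)/(1-\rho)$. Above it, the error at every later position is at most $1+o(1)$ times the training error. Below it, the error can be amplified exponentially in $n$. For training lengths $L$ well below the threshold, we show that the worst-case amplification at length $T\le L_\star$ is $\exp\Theta(n\operatorname{arcosh}(T/L)+n^2/L)$, up to a factor $\mathcal O(n)$. The threshold has the same order for every $L_p$ loss and for worst-case inputs.

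**Index Terms:** Length generalization, selective state-space models, interpolation of norms.

## I. Introduction

Linear recurrences with input-dependent transitions underlie sequence models such as Mamba [1] and DeltaNet [2]. They can be run for any number of steps, but often fail beyond the training length [3], [4]. In the experiments of [3], the training length needed to avoid this failure grows linearly with the state size. This raises a basic question: how long must the training sequences be for a small training error to guarantee a small error on longer ones?

For an exact fit, the question is one of identifiability, and it has been studied for recurrent models and automata [5], [6]. An approximate fit is harder to analyze, because directions of the state that are nearly invisible on short sequences can dominate later. Spectral methods exclude such directions by assuming lower bounds on singular values [7].

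Other guarantees concern a transition matrix that does not depend on the input [8]–[10]. In that case, the Cayley–Hamilton theorem gives bounds free of condition numbers. Examples are Turán's power-sum inequality [11] and the error propagation lemma of [12], whose amplification is $(\mathcal O(T/n))^n$. Sharper bounds just outside the observed window are known for sparse Fourier sums [13], [14].

These arguments rely on the characteristic polynomial of a single matrix. With input-dependent transitions, they can be applied to the second-moment operator, as is done for quantum channels in [15]. That operator has dimension of order $n^2$, so the resulting exponents and training lengths are quadratic in $n$. This reduction also gives nothing for worst-case inputs. To our knowledge, the correct dependence on the state size has remained open.

We make three contributions. First, we prove that the critical training length for the mean-square error is $n(1+\rho)/(1-\rho)$, including the leading constant (Theorem 1). Second, we determine the amplification well below this length jointly in $n,\rho,L,T$, up to absolute constants in the exponent (Theorem 2). Third, we show that the critical length has the same order for all $L_p$ losses and for worst-case inputs (Theorem 3). All our lower bounds use constant transitions, so input dependence does not worsen these rates.

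*Notation:* We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\preceq$ for the positive semidefinite order. Inequalities between seminorms hold pointwise. The constants in $\mathcal O,\Omega,\Theta$ are absolute, logarithms are natural, and $a_+=\max\{a,0\}$.

## II. Preliminaries and problem statement

### A. Linear recurrent networks

A linear recurrent network of dimension $n$ maps inputs $x_0,x_1,\ldots$ to output vectors by
$$h_{t+1}=A(x_t)h_t+B(x_t),\qquad y_t=C(x_t)h_t+D(x_t),\tag{1}$$
where $h_0\in\mathbb R^n$ is fixed and $A,B,C,D$ are bounded measurable functions. Their bounds do not enter our results.

For $1\le p<\infty$, the inputs are i.i.d. from an arbitrary distribution, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. For $p=\infty$, $\|Y\|_\infty$ is the supremum of $|Y|$ over all input sequences.

**Assumption 1.** For a given $\rho\in(0,1]$, the *forgetting rate* satisfies
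$$\lim_{t\to\infty}\|A(x_{t-1})\cdots A(x_0)\|_p^{1/t}\le\rho .$$

For $p=\infty$, this rate is the joint spectral radius. The assumption is asymptotic and allows arbitrarily large transients. We put
$$\tau=\frac{1+\rho}{1-\rho},\qquad L_\star=n\tau,$$
with both quantities infinite when $\rho=1$. For $\gamma=\log(1/\rho)$, we have $2/\gamma\le\tau\le2/\gamma+1$.

### B. Propagation operators

For a seminorm $N$ and a symmetric matrix $X$, define
$$(\Psi N)(v)=\|N(A(x)v)\|_p,\qquad \Phi(X)=\mathbb E[A(x)^{\mathsf T}XA(x)].$$
The map $\Psi$ takes seminorms to seminorms. It is monotone and positively homogeneous, and it is subadditive by Minkowski's inequality. Independence gives $(\Psi^tN)(v)=\|N(A(x_{t-1})\cdots A(x_0)v)\|_p$. The map $\Phi$ describes $\Psi$ on squared quadratic seminorms when $p=2$. The *rate* of either operator means the corresponding forgetting rate of $A$.

The augmented state $z_t=(h_t,1)$ follows a homogeneous recurrence of dimension $d=n+1$. Its transition is block triangular with diagonal blocks $A(x)$ and $1$, so its rate is $1$.

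### C. Problem statement

Consider a student and a teacher of dimensions $n_1$ and $n_2$, both satisfying Assumption 1. Their output difference is a network (1) of dimension $n=n_1+n_2$ that satisfies the same assumption. From now on, $y_t$ denotes this difference, and
$$e_t=\|y_t\|_p,\qquad E_L=\sup_{0\le t\le L}e_t .$$
The *amplification* $\mathsf A_p(n,\rho,L,T)\in[1,\infty]$ is the smallest constant such that
$$E_T\le \mathsf A_p(n,\rho,L,T)\,E_L\tag{2}$$
for all such networks and all input distributions. We ask when $\mathsf A_p(n,\rho,L,\infty)$ is bounded, and how $\mathsf A_p$ grows with $T$ when $L$ is too short.

## III. Main results

### A. Comparison of exponentially weighted errors

The main tool combines two Lyapunov matrices into a third one with an intermediate decay rate. Its cost does not depend on how far apart the two matrices are. For $0<\rho<\lambda<\mu$, let
$$r=r(\rho,\lambda,\mu)=\frac{\mu^2-\rho\lambda}{\mu(\lambda-\rho)}>1 .$$

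**Lemma 1.** Let the $n\times n$ matrices $X,Y\succ0$ and $Q\succeq0$ satisfy
$$\Phi(X)\preceq\rho^2X,\qquad Q+\mu^{-2}\Phi(Y)\preceq Y.$$
Let $s_1,\ldots,s_n$ be the eigenvalues of $Y^{-1}X$. Put $\mathcal U=\bigcup_i[s_i/r,\,s_ir]$ and $\omega=\int_{\mathcal U}du/u$. Then
$$\sum_{t\ge0}\lambda^{-2t}\Phi^t(Q)\preceq e^{\omega}Y .$$

Since $\omega\le2n\log r$, we obtain the following consequence.

**Corollary 1.** If $\Phi$ has rate at most $\rho$, then for every $Q\succeq0$,
$$\sum_{t\ge0}\lambda^{-2t}\Phi^t(Q)\preceq r^{2n}\sum_{t\ge0}\mu^{-2t}\Phi^t(Q).\tag{3}$$

For constant $A$, (3) is an $L_2$ form of the Bernstein–Walsh inequality for rational functions [16]. The corollary shows that the same factor suffices for noncommuting transitions.

### B. The critical training length

**Theorem 1.** Let $\rho\in(0,1)$ and $n^{-2/3}\le\varepsilon\le1$.

(a) If $L\ge(1+\varepsilon)L_\star$, then
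$$\mathsf A_2(n,\rho,L,\infty)\le1+35\,n^{4/3}\exp\!\big(-\tfrac38n\varepsilon^{3/2}\big).$$

(b) If $L\le(1-\varepsilon)L_\star$, then for every $p\in[1,\infty]$,
$$\mathsf A_p(n,\rho,L,\infty)\ge\tfrac13\sqrt\varepsilon\,\exp\!\big(\tfrac18n\varepsilon^2\big).$$

For fixed $\varepsilon$ and growing $n$, the amplification therefore tends to $1$ above the threshold and grows exponentially below it, uniformly in $\rho$. Part (a) applies to every student satisfying Assumption 1, however it was trained. Part (b) shows that training for a constant multiple of the memory time $\tau$ is not enough.

### C. Scaling below the threshold

**Theorem 2.** There are absolute constants $c_1,c_2>0$ such that the following holds. Let $n\ge3$, $\rho\in(0,1]$, $100n\le L\le L_\star/24$, and $T>L$, with $T$ finite if $\rho=1$. Define
$$\Lambda=\frac{n^2}{L}+n\operatorname{arcosh}\frac{\min\{T,L_\star\}}{L}.$$
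Then
$$\frac1{4n}e^{c_1\Lambda}\le\mathsf A_2(n,\rho,L,T)\le c_2\,n\,e^{c_2\Lambda}.$$

The theorem describes four regimes.

| Test length | Order of $\Lambda$ |
|---|---|
| $1\le T-L\le n^2/L$ | $n^2/L$ |
| $n^2/L\le T-L\le L$ | $n\sqrt{(T-L)/L}$ |
| $2L\le T\le L_\star$ | $n\log(T/L)$ |
| $T\ge L_\star$ | $n\log(L_\star/L)$ |

In this range of $L$, the amplification is polynomial in $n$ if and only if $L=\Omega(n^2/\log n)$ and $T-L=\mathcal O(L\log^2n/n^2)$.

### D. Other losses and worst-case inputs

**Theorem 3.** Let $p\in[1,\infty]$.

(a) If $\rho<1$ and $L\ge44L_\star$, then $\mathsf A_p(n,\rho,L,\infty)\le1+2^{-n}$.

(b) If $2n<L\le T<\infty$, then $(T/L)^n\le\mathsf A_p(n,1,L,T)\le(2^{21}T/L)^n$.

Together with Theorem 1(b), this places the critical length between $L_\star$ and $44L_\star$ for every $p$.

Section IV proves the upper bounds in Theorems 1 and 2, and Section V proves all lower bounds. The upper bounds in Theorem 3 need a substitute for Lemma 1 that works for general norms. They are proved in the Appendix.

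## IV. Technical proofs

### A. Proof of Lemma 1 and Corollary 1

We use parallel sums of matrices [17]. The fact that their positive combinations interpolate quadratic norms is classical [18], [19]. Our step is to adapt the combination to the eigenvalues $s_i$, so that gaps between them cost nothing.

Dividing $A,\rho,\lambda$ by $\mu$, we may assume $\mu=1$. Then $\lambda=(1+\rho r)/(\rho+r)$. After a change of basis, $Y=I$ and $X=\operatorname{diag}(s_i)$.

*1) A scalar function.* Write the dilated set $\rho\,\mathcal U$ as a disjoint union of closed intervals $[\alpha_j,\beta_j]$, and define
$$W(s)=\prod_j\frac{\beta_j(s+\alpha_j)}{\alpha_j(s+\beta_j)}=\exp\int_{\rho\,\mathcal U}\Big(\frac1u-\frac1{s+u}\Big)du .$$
This function increases from $W(0)=1$ to $W(\infty)=e^\omega$. Since the intervals are disjoint, the residue of $W$ at each pole $-\beta_j$ is negative. Partial fractions for $(W(s)-1)/s$ therefore give
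$$W(s)=1+\sum_jw_j\frac{s}{s+\beta_j},\qquad w_j>0.\tag{4}$$
For $s=s_i$, the set $\rho\,\mathcal U$ contains $[\rho s/r,\rho sr]$. Hence
$$\log\frac{W(s)}{W(\rho^2s)}\ge\int_{\rho s/r}^{\rho sr}\Big(\frac1{\rho^2s+u}-\frac1{s+u}\Big)du=2\log\frac{\rho+r}{1+\rho r}=-2\log\lambda.\tag{5}$$

*2) A Lyapunov matrix.* The parallel sum $U\!:\!V$ of positive definite matrices is defined by
$$v^{\mathsf T}(U\!:\!V)v=\min_{v=v_0+v_1}\big(v_0^{\mathsf T}Uv_0+v_1^{\mathsf T}Vv_1\big).$$
For scalars, it equals $UV/(U+V)$. Any splitting of $v$ induces a splitting of $A(x)v$. Taking expectations, using $\Phi(X)\preceq\rho^2X$ and $\Phi(Y)\preceq Y$, and then minimizing, we obtain
$$\Phi\big((X/\beta)\!:\!Y\big)\preceq(\rho^2X/\beta)\!:\!Y\qquad(\beta>0).\tag{6}$$
Let $P=\operatorname{diag}(W(s_i))$ and $P'=\operatorname{diag}(W(\rho^2s_i))$. By (4),
$$P=Y+\sum_jw_j\big((X/\beta_j)\!:\!Y\big).$$
Applying (6) and $\Phi(Y)\preceq Y-Q$ gives $Q+\Phi(P)\preceq P'$. By (5), $P\succeq\lambda^{-2}P'$. Thus
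$$Q+\lambda^{-2}\Phi(P')\preceq P'.$$
Iterating yields $\sum_t\lambda^{-2t}\Phi^t(Q)\preceq P'\preceq e^\omega Y$, which proves the lemma.

For the corollary, take $\rho'\in(\rho,\lambda)$ and $\delta>0$. Apply the lemma with $\rho'$ in place of $\rho$ and with
$$X=\sum_t(\rho')^{-2t}\Phi^t(I),\qquad Y=\sum_t\mu^{-2t}\Phi^t(Q+\delta I).$$
Then let $\delta\downarrow0$ and $\rho'\downarrow\rho$. ∎

### B. Proof of Theorem 1(a)

Because of the affine terms, $e_t$ need not decay. We work instead with the change in the output caused by adding older inputs. The following lemma is proved in Appendix A.

**Lemma 2.** Let $b,K\ge1$ be integers with $(K+1)b-1\le L$, and let $t>L$. There are a seminorm $N$ on $\mathbb R^n$ and a bounded input-dependent vector $\xi$ such that the numbers $g_j=\|(\Psi^{bj}N)(\xi)\|_p$ satisfy
$$g_j\le2E_L\quad(j<K),\qquad e_t\le E_L+\sum_{j\ge K}g_j .$$
If $p=2$, then $N^2$ is a quadratic form.

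*1) Choice of parameters.* Put $b=\lceil\varepsilon\tau/8\rceil$ and $\tau_b=(1+\rho^b)/(1-\rho^b)$. From $1-\rho^b\ge b\rho^{b-1}(1-\rho)$, we get
$$b\tau_b\le\tau+b-1\le(1+\varepsilon/8)\tau,\qquad\tau_b\le9/\varepsilon.$$
Let $K=\lceil(1+\varepsilon/2)n\tau_b\rceil\le15n/\varepsilon$. Lemma 2 applies, because
$$\Big\lfloor\frac{L-b+1}b\Big\rfloor\ge\frac{L-2(b-1)}b\ge\frac{(1+3\varepsilon/4)n\tau}b\ge(1+\varepsilon/2)n\tau_b .$$
Set $\zeta=\sqrt\varepsilon/2$ and $\lambda=(\tau_b-\zeta)/(\tau_b+\zeta)$. Then $\rho^b<\lambda<1$ and $r:=r(\rho^b,\lambda,1)=(1+\zeta)/(1-\zeta)$. Since $\log r\le2\zeta+\zeta^3$ and $\log\lambda\le-2\zeta/\tau_b$,
$$\eta:=r^{2n}\lambda^{2K}\le\exp\!\big(-\tfrac34n\varepsilon^{3/2}\big)\le\tfrac12 .$$

*2) Bounding the tail.* Apply (3) to $\Phi^b$, evaluate both sides at $\xi$, and take expectations. This gives
$$\sum_j\lambda^{-2j}g_j^2\le r^{2n}\sum_jg_j^2 .$$
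In particular, $\sum_{j\ge K}g_j^2\le\eta\sum_jg_j^2$. These sums are finite, so $\sum_jg_j^2\le8KE_L^2$. By the Cauchy–Schwarz inequality,
$$\sum_{j\ge K}g_j\le\Big(\frac{8K\eta}{1-\lambda^2}\Big)^{1/2}E_L .$$
Finally, $1-\lambda^2\ge16\zeta/(9\tau_b)\ge8\varepsilon^{3/2}/81$. Therefore $8K/(1-\lambda^2)\le1215\,n\varepsilon^{-5/2}\le35^2n^{8/3}$, and the claim follows. ∎

### C. Proof of the upper bound in Theorem 2

Here $\Phi$ is the operator of the augmented recurrence, which has dimension $d=n+1$ and rate $1$. Define
$$Q=\mathbb E\big[(C(x)\ \ D(x))^{\mathsf T}(C(x)\ \ D(x))\big],\qquad Q_t=\Phi^t(Q),\qquad G_L=\sum_{t=0}^LQ_t .$$
Then $e_t^2=z_0^{\mathsf T}Q_tz_0$. The next two lemmas hold for every $Q\succeq0$. By continuity, we may assume $Q\succ0$ when proving them.

**Lemma 3.** If $T\ge L\ge2d$, then
$$G_T\preceq(160\,T/L)^{2d}G_L.\tag{7}$$
If $t\ge L\ge48d$, then $Q_t\preceq\frac{60d^2}{L+1}G_t$.

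**Lemma 4.** If $L\ge48d$ and $1\le H\le L/4$, then
$$G_{L+H}\preceq\exp\mathcal O\big(1+d^2/L+d\sqrt{H/L}\big)\,G_L .$$

Lemma 3 is proved in Appendix B and Lemma 4 in the next subsection.

Use Lemma 4 when $T\le5L/4$ and (7) otherwise. The second part of Lemma 3 then gives, for $L<t\le T<\infty$,
$$e_t^2\le d^2\exp\mathcal O\Big(1+\frac{d^2}L+d\operatorname{arcosh}\frac TL\Big)\cdot\frac1{L+1}\sum_{s=0}^Le_s^2 .\tag{8}$$
Since $L_\star\ge24L$, this proves the upper bound for finite $T\le3L_\star$.

For $T>3L_\star$, Theorem 1(a) with $\varepsilon=1$ gives $E_T\le36n^{4/3}E_{\lceil2L_\star\rceil}$. We apply (8) at length $\lceil2L_\star\rceil$. The extra factor is absorbed because $\Lambda\ge n$ in this case. ∎

### D. Proof of Lemma 4

We use a determinant potential, in the spirit of the volume-doubling argument of [20], to find a position at which few directions grow quickly. Lemma 1 then incurs a cost only for those directions.

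Let $L_0=\lfloor L/4\rfloor$ and $\sigma=\min\{1,12d/\sqrt{HL_0}\}$. Then $12d/L_0\le\sigma\le1$. Define
$$X_\ell=\sum_{t\ge0}e^{-2\sigma(t-\ell)_+}Q_t,\qquad Y_\ell=\sum_{t\ge0}e^{-6\sigma(t-\ell)_+}Q_t .$$
We have $G_\ell\preceq Y_\ell\preceq X_\ell$, and $X_\ell$ is nondecreasing in $\ell$. Let $m_\ell$ be the number of eigenvalues of $Y_\ell^{-1}X_\ell$ that exceed $4$.

*1) Finding a position with small $m_\ell$.* Put $u=\lceil1/\sigma\rceil$. Comparing coefficients gives
$$X_{\ell-u}\preceq Y_\ell+e^{-2}X_\ell .$$
Hence $v^{\mathsf T}X_{\ell-u}v\le\frac12v^{\mathsf T}X_\ell v$ on a subspace of dimension $m_\ell$. Since also $X_{\ell-u}\preceq X_\ell$, the Courant–Fischer theorem yields
$$\det X_\ell\ge2^{m_\ell}\det X_{\ell-u}.\tag{9}$$
On the other hand, (7) and $\sigma L_0\ge d$ give
$$X_{2L_0}\preceq\sum_{j\ge0}e^{-2\sigma jL_0}G_{(j+3)L_0}\preceq\Big(160\sum_{j\ge0}(j+3)e^{-j}\Big)^{2d}G_{L_0}\preceq e^{14d}X_{L_0}.$$
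Thus $\log\det X_\ell$ increases by at most $14d^2$ on $[L_0,2L_0]$. This interval contains at least $\sigma L_0/4$ consecutive steps of length $u$. By (9), some $\ell\in[L_0,2L_0]$ satisfies
$$m_\ell\le81d^2/(\sigma L_0).$$
We fix this $\ell$.

*2) Applying Lemma 1.* Take the three rates in Lemma 1 to be $e^\sigma$, $\lambda=e^{2\sigma}$ and $\mu=e^{3\sigma}$. Then $r=e^\sigma+1+e^{-\sigma}\le5$. Comparing coefficients shows
$$\Phi(X_\ell)\preceq e^{2\sigma}X_\ell,\qquad(1-\mu^{-2})G_\ell+\mu^{-2}\Phi(Y_\ell)\preceq Y_\ell .$$
All but $m_\ell$ eigenvalues of $Y_\ell^{-1}X_\ell$ lie in $[1,4]$, so $e^\omega\le4r^{2(m_\ell+1)}$. The lemma gives
$$(1-\mu^{-2})\sum_{i\ge0}\lambda^{-2i}\Phi^i(G_\ell)\preceq100\cdot25^{m_\ell}\,Y_\ell .$$
For $k\ge0$, the coefficient of $Q_{\ell+k}$ on the left is
$$(1-\mu^{-2})\lambda^{-2k}\sum_{j=0}^\ell\lambda^{-2j}\ge\tfrac12\lambda^{-2k}.$$
Consequently,
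$$\sum_{k\ge0}e^{-4\sigma k}Q_{\ell+k}\preceq e^aY_\ell,\qquad a:=6+\frac{261d^2}{\sigma L_0}.\tag{10}$$

*3) Returning to finite sums.* Let $w=\lceil(a+1)/(2\sigma)\rceil$. Since $\sigma L_0\ge12d$, we have $w\le2L_0$, and hence $\ell+w\le L$.

By (10), the terms of $Y_\ell$ with $t>\ell+w$ sum to at most $e^{a-2\sigma w}Y_\ell\preceq Y_\ell/2$. Thus $Y_\ell\preceq2G_{\ell+w}$. Using (10) again,
$$G_{\ell+w+H}-G_{\ell+w}\preceq R\,G_{\ell+w},\qquad R:=2e^{a+4\sigma(w+H)}.$$
Applying $\Phi^{L-\ell-w}$ to both sides gives $G_{L+H}-G_L\preceq R\,G_L$. By the choice of $\sigma$,
$$\log R=\mathcal O\Big(1+\frac{d^2}{\sigma L}+\sigma H\Big)=\mathcal O\Big(1+\frac{d^2}L+d\sqrt{\frac HL}\Big).$$
This proves the lemma. ∎

## V. Extremal examples

A network whose transition is a single Jordan block with eigenvalue $\rho$ can produce every sequence
$$y_t=a+P(t)\rho^t,\qquad\deg P<n.\tag{11}$$
These outputs ignore the input, so $e_t=|y_t|$ for all $p$.

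By divided differences, (11) is also a pointwise limit of sequences $a+\sum_{i=1}^na_i\rho_i^t$ with $0<\rho_i<\rho$. The lower bounds in Theorems 1 and 2 therefore hold even for positive diagonal transitions, and for every split $n=n_1+n_2$.

### A. Proof of Theorem 1(b)

If $L<n$, a nonzero sequence (11) can vanish at $0,\ldots,L$, and the amplification is infinite. So assume $L\ge n$.

Put $v=\varepsilon/(2\tau)$, $\nu=\sqrt{1-v}$ and $q=(\tau-1)/2$. Define $y_t$ by
$$\sum_{t\ge0}y_tz^t=\frac{(1-\rho)\,\phi(z)^{n-1}}{(1-z)(1-\rho z)},\qquad\phi(z)=\frac{z-\rho\nu^2}{\nu(1-\rho z)}.$$
By partial fractions, $y_t$ has the form (11) and converges to $\phi(1)^{n-1}$, where $\phi(1)=(1+qv)/\nu\le2$.

On the circle $|z|=\nu$, we have $|\phi(z)|=1$. Cauchy's formula and the Cauchy–Schwarz inequality give
$$|y_t|\le\frac{(1-\rho)\nu^{-t}}{\sqrt{(1-\nu^2)(1-\rho^2\nu^2)}}\le\sqrt{2/\varepsilon}\;\nu^{-t}.$$
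Therefore
$$(E_\infty/E_L)^2\ge\frac\varepsilon8\,(1+qv)^{2n}(1-v)^{L-n}.$$
We have $0\le L-n\le n(2q-\varepsilon\tau)$. Using $\log(1+x)\ge x-x^2/2$ and $\log(1-v)\ge-v-v^2$, we obtain
$$2n\log(1+qv)+(L-n)\log(1-v)\ge n\big(\varepsilon\tau v-(q^2+2q)v^2\big)\ge n\varepsilon^2/4,$$
where the last step uses $q^2+2q\le\tau^2$. Taking square roots proves the claim. ∎

### B. Lower bounds in Theorems 2 and 3

*1) Cancelling the decay.* Let
$$\pi(t)=\rho^t\sum_{j\le\lfloor n/2\rfloor}\frac{(\gamma t)^j}{j!}.$$
This is the probability that a Poisson variable of mean $\gamma t$ is at most $\lfloor n/2\rfloor$. By Markov's inequality, $\pi(t)\in[\frac12,1]$ when $\gamma t\le n/4$. Under the hypotheses of Theorem 2, $1/\gamma\ge\tau/3$, so this covers all $t\le L_\star/12$.

Put $k=\lceil n/2\rceil-1\ge n/4$. For every polynomial $P$ of degree at most $k$, the product $\pi(t)P(t)$ has the form (11).

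*2) The term involving $T$.* Let $T_1=\min\{T,\lfloor L_\star/12\rfloor\}$, and let $P(t)$ be the Chebyshev polynomial of degree $k$ evaluated at $t/L$. This gives
$$\mathsf A_2\ge\tfrac14\exp\big(k\operatorname{arcosh}(T_1/L)\big).$$
Either $T_1=T$ or $T_1\ge\max\{2L,L_\star/24\}$. In both cases, the exponent is $\Omega(n\operatorname{arcosh}(\min\{T,L_\star\}/L))$.

*3) The term $n^2/L$.* This term comes from the growth of polynomials bounded at equally spaced points [21]. With $\Delta$ denoting the forward difference, the discrete Chebyshev polynomial
$$P(t)=k!\,\Delta^k\Big[\binom tk\binom{t-J}k\Big],\qquad J=L+1,$$
has degree $k$ and satisfies [22, §2.8]
$$\sum_{t=0}^{L}P(t)^2=\frac J{2k+1}\prod_{j=1}^k(J^2-j^2).$$
Direct evaluation gives $P(J)=\prod_{j=1}^k(J+j)$. Hence
$$\frac{P(J)^2}{\max_{t\le L}P(t)^2}\ge\frac1J\prod_{j=1}^k\frac{J+j}{J-j}\ge\frac{e^{k^2/J}}J .$$
For $L\le n^2$, this yields $\mathsf A_2\ge e^{\Omega(n^2/L)}/(4n)$. For $L>n^2$, the same bound follows from $\mathsf A_2\ge1$. The geometric mean of the bounds in steps 2 and 3 proves the lower bound in Theorem 2.

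For Theorem 3(b), the state $h_t=\big(\binom t1,\ldots,\binom tn\big)$ obeys an affine recurrence of rate $1$ and can output $y_t=t^n$. This gives $\mathsf A_p\ge(T/L)^n$. ∎

### C. Consequence for arbitrary learning rules

Scale one of these sequences to equal $1$ at a test position, and let $1/R$ bound it on the training positions. Suppose that labels carry independent standard Gaussian noise. With $m$ labels, the Kullback–Leibler divergence between this $n$-dimensional teacher and the zero teacher is at most $m/(2R^2)$. By Pinsker's inequality, any rule that attains test error below $1/2$ with probability $2/3$ for both teachers needs $m=\Omega(R^2)$ labels.

## VI. Conclusion

For linear recurrent networks, the training length that guarantees mean-square accuracy at all positions is asymptotically $n(1+\rho)/(1-\rho)$, whatever the conditioning or the input dependence. Well below this length, errors extrapolate like polynomials of degree $\Theta(n)$. These are worst-case results for one recurrent layer with an affine readout, and they do not describe which student gradient descent selects. The exact threshold constant for $p\ne2$, matching constants in Theorem 2, and extensions to deep networks remain open.

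## Appendix

### A. Proof of Lemma 2

Index the inputs backwards as $x_0,x_{-1},\ldots$. Let $Z_k$ be the last output when the network starts from $h_0$ and reads $x_{-k},\ldots,x_0$. Then $\|Z_k\|_p=e_k$.

The runs defining $Z_{k+b}$ and $Z_k$ share their last $k+1$ inputs, so
$$Z_{k+b}-Z_k=C(x_0)A(x_{-1})\cdots A(x_{-k})\,\xi_k .$$
Here $\xi_k$ is a copy of $\xi=h_b-h_0$ that depends only on $x_{-k-b},\ldots,x_{-k-1}$.

Write $t=s+Jb$ with $0\le s<b$. Let $N=\Psi^sN_C$, where $N_C(v)=\|C(x)v\|_p$. Then
$$g_j=\|Z_{s+(j+1)b}-Z_{s+jb}\|_p .$$
Since $s+Kb\le L<t$, both claims follow from the triangle inequality. ∎

### B. Proof of Lemma 3

Write $S(\lambda)=\sum_t\lambda^{-2t}Q_t$. Take $\lambda=e^{3d/L}$ and $\mu=\lambda^2$. Then $r(1,\lambda,\mu)=\lambda+1+\lambda^{-1}\le3\lambda$. By (3) and $L\ge2d$,
$$\sum_{t>L}\mu^{-2t}Q_t\preceq\lambda^{-2L}S(\lambda)\preceq9^d\lambda^{-L}S(\mu)\preceq\tfrac12S(\mu).$$
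Thus $S(\mu)\preceq2G_L$.

Next take $\lambda'=e^{d/T}$, for which
$$r(1,\lambda',\mu)\le\frac{2\sinh(6d/L)}{d/T}\le41\,T/L .$$
A second application of (3) gives
$$G_T\preceq e^{2d}S(\lambda')\preceq2(41e\,T/L)^{2d}G_L,$$
which implies (7).

For the second claim, let $L_0=\lfloor L/4\rfloor$. By (7), $\log\det G_\ell$ increases by at most $12d^2$ on $[L_0,2L_0]$. Hence it increases by at most $a=12d^2/L_0$ in some single step from $\ell-1$ to $\ell\le2L_0$. It follows that $G_\ell\preceq e^aG_{\ell-1}$, so $Q_\ell\preceq aG_\ell$. Applying $\Phi^{t-\ell}$ gives $Q_t\preceq aG_t$. Finally, $L+1\le5L_0$. ∎

### C. A Jordan chain of norms

The next lemma replaces Lemma 1 for general $p$. Its proof uses Peetre's $K$-functional [23].

**Lemma 5.** Let $U,V$ be norms on $\mathbb R^d$ with $\Psi U\le U$ and $\Psi V\le MV$, where $M\ge1$. Then for every $k\ge0$,
$$\Psi^kV\le16\sum_{j<d}\binom kj\big(32(M-1)\big)^j\,V .$$

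For $p=\infty$, this gives a product bound of the form conjectured in [24, Conjecture L3]. What matters here is that the constants $16$ and $32$ do not depend on $d$.

*Proof.* For $a>0$, define the norm
$$K_a(v)=\min_{v=u+z}\big(U(u)/a+V(z)\big).$$
It is nonincreasing in $a$, while $aK_a$ is nondecreasing. Call $z$ *$a$-rigid* if $K_a(z)=V(z)$. In any optimal splitting, $z$ is $a$-rigid, since otherwise it could be split further at a lower cost.

*1) Selecting scales.* Choose $a_0>0$ so small that $K_{a_0}=V$. Given $a_i$, stop and put $m=i$ if zero is the only $a_i$-rigid vector.

Otherwise, the $a_i$-rigid vectors with $V(z)=1$ form a nonempty compact set. The minimum of $K_a$ over this set is continuous in $a$, equals $1$ at $a=a_i$, and tends to $0$. Choose $a_{i+1}>a_i$ at which the minimum equals $1/16$, and let $z_i$ attain it. Then $a_{i+1}\ge16a_i$, and
$$V(z)\le16K_{a_{i+1}}(z)\quad\text{for every $a_i$-rigid }z.\tag{12}$$

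*2) At most $d$ steps occur.* Split $z_i=u_i+r_i$ optimally at scale $a_{i+1}$. Then $U(u_i)\le a_{i+1}/16$ and $V(r_i)\le1/16$. Consequently,
$$K_{a_i}(u_i)\ge\tfrac{15}{16},\qquad K_{a_j}(u_i)\le\tfrac{17}{16}\ \ (j<i),\qquad K_{a_j}(u_i)\le16^{i-j}\ \ (j>i).$$
Suppose that $\sum_ic_iu_i=0$ is a nontrivial finite relation, and choose $j$ to maximize $4^j|c_j|$. Then
$$\tfrac{15}{16}|c_j|\le\sum_{i\ne j}|c_i|K_{a_j}(u_i)\le\Big(\tfrac{17}{16}\cdot\tfrac13+\tfrac13\Big)|c_j|=\tfrac{11}{16}|c_j|,$$
which is impossible. Thus the $u_i$ are linearly independent, and $1\le m\le d$.

*3) A triangular recursion.* Write $V_i=K_{a_i}$ for $1\le i\le m$, and put $V_{m+1}=0$. We have $V_i\le V$, and (12) with $i=0$ gives $V\le16V_1$.

Split $v=u+z$ optimally at scale $a_i$. Then
$$(\Psi V_i)(v)\le U(u)/a_i+MV(z)=V_i(v)+(M-1)V(z).$$
If $i=m$, then $z=0$. If $i<m$, then $U(u)\le a_iV_i(v)\le a_{i+1}V_{i+1}(v)$, so (12) gives
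$$V(z)\le16\big(V_{i+1}(v)+U(u)/a_{i+1}\big)\le32V_{i+1}(v).$$
In both cases, $\Psi V_i\le V_i+32(M-1)V_{i+1}$. Iterating this inequality from $V\le16V_1$ proves the lemma. ∎

**Lemma 6.** Let $\Psi$ act in dimension $d$ with rate at most $\theta>0$. For every seminorm $N$ and every $k\ge0$,
$$\Psi^kN\le22\,\theta^kF_k\sum_{j=0}^{2d-2}(128\,\theta)^{-j}\Psi^jN,\qquad F_k=\sum_{j<d}\binom kj2^{12j}.$$

*Proof.* By rescaling $A$ and taking a limit, we may assume that $\theta=1$ and that the rate is strictly below $1$. Put
$$U=\sum_t\Psi^t|\cdot|,\qquad\bar N=\sum_t128^{-t}\Psi^tN .$$
Apply Lemma 5 with $V=\bar N+\delta U$ and $M=128$, and let $\delta\downarrow0$. This gives $\Psi^kN\le16F_k\bar N$.

Since $F_k\le2^{k+12(d-1)}$, the terms of $\bar N$ with $t\ge2d-1$ sum to at most $\frac{16}{63}\bar N$. Hence $\bar N$ is at most $\frac{63}{47}$ times the sum of its first $2d-1$ terms. The claim follows from $16\cdot63/47<22$. ∎

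### D. Proof of the upper bounds in Theorem 3

(a) Take $b=\lceil\tau\rceil\le2\tau$ and $K=22n-1$ in Lemma 2. Then $(K+1)b\le44L_\star\le L$ and $\rho^b\le e^{-2}<1/4$.

Apply Lemma 6 to $\Psi^b$ with $d=n$ and $\theta=1/4$. Evaluating at $\xi$ and using Minkowski's inequality gives
$$g_k\le22\cdot2^{12n-k}\sum_{j=0}^{2n-2}32^{-j}g_j\le46\cdot2^{12n-k}E_L .$$
Therefore $\sum_{k\ge K}g_k\le184\cdot2^{-10n}E_L\le2^{-n}E_L$, as required.

(b) Use the augmented recurrence, with $d=n+1$ and $\theta=1$. Let $N(z)=\|(C(x)\ \ D(x))z\|_p$, so that $e_t=(\Psi^tN)(z_0)$. Put $b=\lfloor L/(2n+1)\rfloor\ge L/(6n)$.

Write $t\le T$ as $t=s+kb$ with $0\le s<b$. Then $s+2nb\le L$ and $k\le6nT/L$. Lemma 6, applied to the operator $\Psi^b$ and the seminorm $\Psi^sN$, gives $e_t\le23F_kE_L$. The standard bound on binomial sums gives $F_k\le(2^{12}\cdot6e\,T/L)^n$. Hence $e_t\le(2^{21}T/L)^nE_L$. ∎
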